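\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Learning quantum Hamiltonians at any temperature in optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to learn the $m$ coefficients of a $k$-local Hamiltonian, to accuracy $\eps$ and with failure probability $\delta$, from copies of its Gibbs state at a known inverse temperature $\beta$.
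For every fixed $\beta$ and every dual interaction graph of bounded degree, we obtain the optimal run time $O(m\eps^{-2}\log(m/\delta))$, together with the optimal number of copies.
The dependence on $\beta\ge1$ is at most $e^{O(\beta^2)}$. It takes the optimal form $e^{O(\beta)}$ on lattices of any dimension, and on all bounded-degree graphs when $\eps$ is fixed.
The main tool is a local correction map, which is designed once from coarse data and then halves the error at every scale.
No assumption on bit complexity is needed.
\end{abstract}

\section{Introduction}

Recovering the interactions of a quantum system from its thermal state is a basic task in quantum learning theory.
Anshu et al.\ \cite{AAKS} proved that polynomially many copies of the state suffice.
Haah et al.\ \cite{HKT} proved that $\Omega(e^{\beta}\beta^{-2}\eps^{-2}\log(m/\delta))$ copies are necessary. At high temperature they matched this bound, in time $m$ times the number of copies.
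Bakshi et al.\ \cite{BLMT} reached all temperatures, in time $\poly(m,\eps^{-\exp(O(\beta))})$, by moment/SOS relaxations.
Wodecki and Marecek \cite{WM} based such relaxations on Chebyshev series. Their main theorem uses $m^6\eps^{-\exp(O(\beta))}\log(m/\delta)$ copies and, under an assumption on bit complexity, time $(m\eps^{-\exp(O(\beta))})^{\exp(O(\beta))\log(1/\eps)}$.
Narayanan \cite{Nar} reduced the time to $m^{O(1)}\eps^{-O(\beta^2)}$.

Chen et al.\ \cite{CAN} introduced local algorithms. On general bounded-degree graphs, their run time is nearly linear in $m$, but exponential in $\poly(1/\eps)$ and doubly exponential in $\poly(\beta)$. On lattices, it is $\widetilde O(me^{\poly(\beta)}\eps^{-2})$, and they asked for a comparable bound on general graphs.
Bergamaschi \cite{Ber} and Wang et al.\ \cite{WYC} extended the lattice result to metastable states.
Yang \cite{Yang} improved the temperature dependence on lattices to $e^{O(\beta)}$, still with extra factors polylogarithmic in $1/\eps$.
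Kim and Garc\'ia-Pintos \cite{KG} removed these factors for spin chains.
The arguments for lattices use time evolution weighted by kernels that decay like $e^{-\Theta(|t|/\beta)}$. As a result, the measured regions grow with the accuracy. Moreover, on an expander at low temperature, this decay loses against the growth of the light cone.

In this paper, we overcome both difficulties. For $\beta\ge1$, our algorithms use $N$ copies and time $O(mN)$, where
\[
N=\log\frac m\delta\cdot
\begin{cases}
e^{O(\beta^2)}\eps^{-2}&\text{on every bounded-degree graph (Theorem \ref{thm:main}),}\\
e^{O(\beta)}\eps^{-2}&\text{on lattices of any fixed dimension (Theorem \ref{thm:main}),}\\
e^{O(\beta)}&\text{on every bounded-degree graph, for fixed $\eps$ (Theorem \ref{thm:fixed}).}
\end{cases}
\]
In the first case, the run time is optimal up to a constant factor at every fixed temperature. In the other two, it is optimal also in $\beta$, up to the constant in the exponent (Theorem \ref{thm:lower}).
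Like those of \cite{CAN,Yang}, and unlike those of \cite{HKT,KG}, our measurements are adaptive and entangle nearby qubits of a single copy.

\section{A Local Correction Map Using Filtered Time Evolution}

Let $\lambda\in\cC\coloneqq[-1,1]^m$ be the vector of unknown coefficients, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Our aim is to construct the following object.

\begin{definition}\label{def:corr}
A smooth map $F:\cC\to\mathbb R^m$ is an $s$-correction map if
\begin{itemize}
\item $F(\lambda)=0$,
\item $\|\nabla F_a(x)-e_a\|_1\le1/4$ for all $a$ and all $x\in\cC$ with $\|x-\lambda\|_\infty\le s$.
\end{itemize}
\end{definition}

Our map combines two kinds of exact identities: stationarity of the Gibbs state, as in \cite{BAL}, and the Kubo--Martin--Schwinger (KMS) condition with a Gaussian filter, as in \cite{CAN}. As in \cite{BLMT}, the first kind forces the error to nearly commute with the Hamiltonian, and the second kind then detects it. The difficulty is to make this argument local, with a loss that is independent of the size of the error.

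\subsection{General Setting and Notation}

Let $E_1,\dots,E_m$ be known, distinct, non-identity Pauli operators, each acting on at most $k$ qubits. Put $H(x)=\sum_ax_aE_a$ and
\[
\rho=\frac{e^{-\beta H(\lambda)}}{\Tr e^{-\beta H(\lambda)}},\qquad\omega(Z)=\Tr(\rho Z).
\]
The dual interaction graph joins $a\ne b$ when the supports of $E_a$ and $E_b$ intersect. We assume that its degree is less than $d$, where $d\ge2$. Let $B(a,r)$ be the ball of radius $r$ around $a$, and let $\cV(r)=\max_a|B(a,r)|$. For integer radii, $\cV(r)\le d^r$ and $\cV(r+r')\le\cV(r)\cV(r')$.

The letters $C,c$ denote positive constants that depend only on $k,d$ and may change from line to line. The same holds for implied constants. Unless stated otherwise, $\beta\ge1$ and $\delta\le1/2$.

Time counts one- and two-qubit gates, single-qubit preparations and measurements, and operations of a randomized word RAM whose word length is logarithmic in the run time. A procedure has \emph{cost} $N$ if it uses $O(N)$ copies of $\rho$ and time $O(mN)$. Rounding is treated in Section \ref{sec:bits}.

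\begin{definition}
An operator lives on $B(a,r)$ if it is supported in $\bigcup_{b\in B(a,r)}\supp E_b$. It is local at $a$ if it lives on $B(a,2)$, and local if it is local at some $a$. The set of Hermitian Pauli operators local at $a$ is denoted by $\mathcal P_a$. It has at most $C$ elements.
\end{definition}

Write $K_x=[H(x),\cdot\,]$, $\alpha^x_t=e^{itK_x}$, $K=K_\lambda$ and $\Delta=e^{-\beta K}$. Counting the terms that overlap each successive commutator gives, in operator norm,
\begin{equation}\label{eq:nested}
\|K_{x_1}\cdots K_{x_j}Y\|\le C^jj!\,\|Y\|\qquad\text{for local $Y$ and }x_1,\dots,x_j\in\cC.
\end{equation}
If a Pauli operator $A$ anticommutes with $E_a$, then comparing Pauli coefficients gives
\begin{equation}\label{eq:coef}
\|K_xA\|\ge2|x_a|\qquad\text{for all }x\in\mathbb R^m.
\end{equation}
For each $a$, we fix a single-qubit Pauli operator $A_a$ that anticommutes with $E_a$.

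The map $K$ is self-adjoint for the inner product $\ip{Z}{Z'}=\omega(Z^\dagger Z')$, whose norm we denote by $\|\cdot\|_\omega$. Stationarity and the KMS condition read
\begin{equation}\label{eq:kms}
\omega(KZ)=0,\qquad\ip{Z}{\Delta Z'}=\omega(Z'Z^\dagger).
\end{equation}
For $y\in\mathbb R$, let $\Phi_y(\nu)=(1+e^{-\beta(\nu-y)})^{-1}$ and $\pi_y=\Phi_y(0)$. Define a further inner product by
\[
\ip{Z}{Z'}_{(y)}=\pi_y\,\omega(Z^\dagger Z')+(1-\pi_y)\,\omega(Z'Z^\dagger)
=\frac{\ip{Z}{(\tau+\Delta)Z'}}{1+\tau},\qquad\tau=e^{-\beta y}.
\]
Then $\|Z^\dagger\|_{(-y)}=\|Z\|_{(y)}\le\|Z\|$, and $K$ is self-adjoint for this inner product too. Since $\Phi_y(K)=\tau(\tau+\Delta)^{-1}$, we have
\begin{equation}\label{eq:normal}
\ip{Z}{\Phi_y(K)Z'}_{(y)}=\pi_y\,\omega(Z^\dagger Z').
\end{equation}

\subsection{Locality Properties of Time Evolution and Filters}

We first collect standard tools in the forms that we need. The first is the Lieb--Robinson bound \cite{LR}, whose proof will be reused as a sampling procedure. Terms in other components of the graph play no role in it.

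\begin{theorem}\label{thm:LR}
If $Z$ lives on $B(a,r)$ and $x\in\cC$, then
\[
\sum_b2^{\dist(a,b)-r-1}\,\|[E_b,\alpha^x_tZ]\|\le2\,\cV(r+1)\,e^{4d|t|}\,\|Z\|.
\]
\end{theorem}
\begin{proof}
Duhamel's formula reads
\begin{equation}\label{eq:duh}
\alpha^x_t-\alpha^{x'}_t=i\int_0^t\alpha^{x'}_{t-t'}K_{x-x'}\alpha^x_{t'}\,dt'.
\end{equation}
Let $\Gamma_b(t)=[E_b,\alpha_t^xZ]$, and let $x'$ be $x$ with the coordinates in $B(b,1)$ set to zero. Then $\alpha^{x'}$ fixes $E_b$, so
\begin{equation}\label{eq:rec}
\Gamma_b(t)=\alpha^{x'}_t[E_b,Z]+i\sum_{b'\in B(b,1)}x_{b'}\int_0^t\alpha^{x'}_{t-t'}[E_b,\Gamma_{b'}(t')]\,dt'.
\end{equation}
Iterate this identity. A walk of $j$ steps from $b$ contributes at most $2\|Z\|(2|t|)^j/j!$, and contributes only if it ends in $B(a,r+1)$. In that case $\dist(a,b)-r-1\le j$. Over all $b$, there are at most $\cV(r+1)d^j$ such walks. Summing over $j$ gives the bound.
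\end{proof}

\begin{theorem}\label{thm:filter}
Let $x\in\cC$, and let $h$ be analytic with $|h|\le C$ on the strip $|\operatorname{Im}\nu|\le1/\beta$. Then
\[
h(\nu)=(4+\nu^2)\int\hat h(t)e^{i\nu t}dt,\qquad|\hat h(t)|\le Ce^{-|t|/\beta}.
\]
Define $h_T$ by restricting the integral to $|t|\le T$. Then $\|h(K_x)Z\|$, $\|h_T(K_x)Z\|$ and $e^{T/\beta}\|(h-h_T)(K_x)Z\|$ are all at most $C\beta\|(4+K_x^2)Z\|$. Furthermore, for local $Y$ and $\Omega\ge1$,
\begin{equation}\label{eq:clip}
\|\Phi_y(K_x)Y\|\le C\beta\|Y\|,\qquad
\Big\|K_xY-\int_{-\Omega}^{\Omega}\big(\Phi_y(K_x)-\tfrac12\big)Y\,dy\Big\|\le C\beta e^{-c\Omega}\|Y\|.
\end{equation}
\end{theorem}
\begin{proof}
The bound on $\hat h$ follows by shifting the contour in the Fourier transform of $h(\nu)/(4+\nu^2)$. The three norm bounds follow because $\alpha^x_t$ is an isometry.

For $c\le1$, both $\Phi_y(\nu)$ and $\Phi_y(\nu)e^{-c(\nu-y)}$ are bounded by $1$ on the strip. The former gives the first bound in \eqref{eq:clip}. For small $c$, \eqref{eq:nested} gives $\|(4+K_x^2)e^{\pm cK_x}Y\|\le C\|Y\|$, so the latter gives $\|\Phi_y(\pm K_x)Y\|\le C\beta e^{-cy}\|Y\|$. It remains to use
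\[
\nu=\int_{-\Omega}^\Omega\big(\Phi_y(\nu)-\tfrac12\big)dy+\int_\Omega^\infty\big(\Phi_y(\nu)-\Phi_y(-\nu)\big)dy.\qedhere
\]
\end{proof}

The next theorem says that the Gibbs state detects every local operator. Bounds of this type appear in \cite{AAKS,CAN}. A Pauli twirl with a temperature-independent bandwidth is also used by Yang \cite{Yang}.

\begin{theorem}\label{thm:faith}
There is a constant $\Omega_0$ such that $\ip{Y}{\mathbf 1_{[-\Omega_0,\Omega_0]}(K)Y}\ge e^{-C\beta}\|Y\|^2$ for all local $Y$.
\end{theorem}
\begin{proof}
The average of $PY^\dagger YP$ over the Pauli operators $P$ on the support of $Y$ is a scalar, which is at least $c\|Y\|^2$. Hence $\|YP\|_\omega\ge c\|Y\|$ for one such $P$.

Let $\varphi$ be the probability density proportional to $(\sin(t/4)/t)^4$. Its Fourier transform is supported in $[-1,1]$. Put $Z^\flat=\int\varphi(t)\alpha^\lambda_{t/\Omega_0}Z\,dt$. Then $\|Z^\flat\|\le\|Z\|$ and $\|Z^\flat-Z\|\le C\|KZ\|/\Omega_0$. For a large constant $\Omega_0$, we therefore still have $\|Y^\flat P^\flat\|_\omega\ge c\|Y\|$.

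The entire function $z\mapsto e^{izK}P^\flat$ has exponential type at most $\Omega_0$ and norm at most $1$ on the real line. By the Phragm\'en--Lindel\"of principle, $\|\rho^{-1/2}P^\flat\rho^{1/2}\|\le e^{\beta\Omega_0/2}$. As $\|Z\|_\omega$ is the Frobenius norm of $Z\rho^{1/2}$, we get $\|Y^\flat P^\flat\|_\omega\le e^{\beta\Omega_0/2}\|Y^\flat\|_\omega$. Finally, $\|Y^\flat\|_\omega^2\le\ip{Y}{\mathbf 1_{[-\Omega_0,\Omega_0]}(K)Y}$.
\end{proof}

\begin{corollary}\label{cor:faith}
Let $Y$ be local and $\Omega\ge1$. If $\|D_y\|\le C\beta$ for all $y$ and $\|Y-\int_{-\Omega}^\Omega D_y\,dy\|\le\eta$, then
\[
\|Y\|\le e^{C\beta}\Big(\eta+\Omega\Big(\int_{-\Omega}^\Omega\|D_y\|_{(y)}^2\,dy\Big)^{1/4}\Big).
\]
\end{corollary}
\begin{proof}
Consider the norm $|Z|=\ip{Z}{\Delta^{1/2}Z}^{1/2}$. Theorem \ref{thm:faith} gives $\|Y\|\le e^{C\beta}|Y|$. By Cauchy--Schwarz,
$|Z|^2\le(\omega(Z^\dagger Z)\,\omega(ZZ^\dagger))^{1/2}\le\|Z\|\,\|Z\|_{(y)}$ for every $y$. Thus $|Y|\le\eta+\int_{-\Omega}^{\Omega}(C\beta\|D_y\|_{(y)})^{1/2}dy$, and H\"older's inequality completes the proof.
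\end{proof}

\subsection{Parallel Measurement and Gradient Steps}

To keep the size of our circuits independent of the accuracy, we use the unbiased random circuits of Granet and Dreyer \cite{GD}.

\begin{definition}
Let $\ell\ge2$. A word of size $\ell$ on $B(a,r)$ is a product of at most $\ell$ factors. Each factor is either a Pauli operator living on $B(a,r)$, or $e^{itH(x)}$ with $|t|\le\ell$ and $x\in\cC$ supported in $B(a,r)$. An operator is $\ell$-accessible on $B(a,r)$ if it equals $\mathbb E[zM]$, where $M$ is such a word, $z$ is a scalar with $|z|\le\ell$, and $(z,M)$ can be sampled in time $(\ell\cV(r))^C$.
\end{definition}

\begin{theorem}\label{thm:measure}
Let $Z_a$ be $\ell$-accessible on $B(a,r)$ for each $a$, and let $\eta\le1$. With probability $1-\delta$, all $\omega(Z_a)$ can be estimated within $\eta$ at cost $(\ell\cV(r))^C\eta^{-2}\log(m/\delta)$.
\end{theorem}
\begin{proof}
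Let $V=|B(a,r)|$ and $\vartheta=1/(\ell^2V)$. Consider a factor $e^{itH(x)}$, where we may take $t\ge0$ by changing the sign of $x$. Draw independent operators $P_j=\pm E_b$, with $b$ uniform in $B(a,r)$ and a sign of mean $x_b$. Let $J$ be Poisson with mean $\mu=tV/\sin\vartheta$. Then
\[
\mathbb E\prod_{j\le J}e^{i\vartheta P_j}=\exp\Big(\mu(\cos\vartheta-1)+i\mu\sin\vartheta\,\frac{H(x)}V\Big)=e^{-tV\tan(\vartheta/2)}e^{itH(x)}.
\]
Replace each evolution in a sampled word by an independent circuit of this form. The product of the scalar prefactors is known and is at least $1/e$. Hadamard tests therefore give unbiased estimators, of size $O(\ell)$, of the real and imaginary parts of $\omega(Z_a)$.

Greedily color the indices with $\cV(2r+1)\le d\,\cV(r)^2$ colors, so that indices of equal color are at distance at least $2r+2$. Tests of one color act on disjoint qubits and can share a copy of $\rho$. By Hoeffding's inequality and a union bound, $O(\ell^2\eta^{-2}\log(m/\delta))$ copies per color suffice. Given the words, the total number of rotations is Poisson. It exceeds a constant multiple of our upper bound on its mean with probability at most $\delta/2$, and in that event we abort.
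\end{proof}

Sums, products, adjoints and evolutions of accessible operators are accessible, with polynomially larger $\ell$. By truncation and numerical quadrature, the filtered operators used below are within $\eta$, in norm, of accessible ones. The size $\ell$ and the preparation time are polynomial in $1/\eta$, the volume, the weights and the ranges of integration. We use such approximations only at tolerances that do not depend on the final accuracy, or when that accuracy is fixed. Each call to Theorem \ref{thm:measure} uses fresh copies.

We also need online gradient ascent \cite{Zin}. Let $\operatorname{clip}$ be the coordinatewise projection onto $[-1,1]$.

\begin{theorem}\label{thm:regret}
Let $g_1,\dots,g_J\in[-G,G]^V$, $x_1=0$ and $x_{j+1}=\operatorname{clip}(x_j+g_j/(G\sqrt J))$. Then
$\frac1J\sum_jg_j\cdot(z-x_j)\le VG/\sqrt J$ for all $z\in[-1,1]^V$.
\end{theorem}
\begin{proof}
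Sum the inequalities $\|x_{j+1}-z\|_2^2\le\|x_j-z\|_2^2-2g_j\cdot(z-x_j)/(G\sqrt J)+V/J$.
\end{proof}

\subsection{Coarse Estimates Using a Variational Formula}

For $\Omega\ge1$, define a pseudometric on $\cC$ by
\[
\cD_a(x,x')^2=\sum_{Y\in\mathcal P_a}\int_{-\Omega}^\Omega\big\|(\Phi_y(K_x)-\Phi_y(K_{x'}))Y\big\|_{(y)}^2\,dy.
\]
When $x$ is understood, write $\cR_y=\Phi_y(K)-\Phi_y(K_x)$.

We show that if $x$ is far from $\lambda$ in this pseudometric, then a measurable vector points from $x$ towards $\lambda$. This is a form of the entropy-production inequality \cite{Spohn} that underlies the stationarity test \cite{Ber,Yang}. Our proof uses the variational formula for the resolvent, as in Kosaki \cite{Kos}. It permits a truncation in time whose error does not involve the volume of the light cone.

\begin{theorem}\label{thm:sep}
Let $x\in\cC$, $Y\in\mathcal P_a$, $T>0$ and $w(\nu)=(1+e^{\beta\nu/2})^{-1}$. Put
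\[
\tilde X=w_T(K_x)Y,\qquad\tilde\Psi=w_T(K_x)(\tilde X^\dagger\tilde X),\qquad
g_b=\re\omega\big(\tilde X^\dagger[E_b,\tilde X]-[E_b,\tilde\Psi]\big).
\]
Then
\[
\int_{-\Omega}^\Omega\|\cR_yY\|_{(y)}^2\,dy\le8\,g\cdot(\lambda-x)+C\Omega\beta^3e^{-T/\beta}.
\]
\end{theorem}
\begin{proof}
Let $X=w(K_x)Y$, $\Psi=w(K_x)(X^\dagger X)$ and $X_*=\tilde X-X$. Write $X=\sum_\nu X_\nu$ with $K_xX_\nu=\nu X_\nu$. Put $p_\nu=e^{-\beta\nu}$ and $p_*=1$. Let $j,j'$ range over the frequencies $\nu$ and the symbol $*$, so that $\tilde X=\sum_jX_j$. Define
\[
Z_\tau=(\tau+\Delta)^{-1}\tilde X-\sum_j\frac{X_j}{\tau+p_j},\qquad
\cE=\int_0^\infty\ip{Z_\tau}{(\tau+\Delta)Z_\tau}\,d\tau.
\]
The integrand equals
\[
\sum_{j',j}\Big\langle X_{j'},\Big(\frac1{\tau+\Delta}-\frac1{\tau+p_j}+\frac{\Delta-p_j}{(\tau+p_{j'})(\tau+p_j)}\Big)X_j\Big\rangle.
\]
With $L(p,p')=(\log p-\log p')/(p-p')$ and $L(p,p)=1/p$, integration gives
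\begin{equation}\label{eq:gap}
\cE=\beta\ip{\tilde X}{K\tilde X}+\sum_{j',j}\big\langle X_{j'},\big(\log p_j+L(p_{j'},p_j)(\Delta-p_j)\big)X_j\big\rangle.
\end{equation}

The terms of the sum that involve $*$ add up to
\[
2\re\ip{X_*}{(\Delta-1)h(K_x)Y}+\ip{X_*}{(\Delta-1)X_*},\qquad h(\nu)=\frac{\beta\nu\,w(\nu)}{1-e^{-\beta\nu}}.
\]
Theorem \ref{thm:filter} applies to $w$ and $h$, and $|\ip{Z}{(\Delta-1)Z'}|\le2\|Z\|\|Z'\|$ by \eqref{eq:kms}. These terms are therefore $O(\beta^2e^{-T/\beta})$.

The remaining terms add up to
\[
-\beta\ip{X}{K_xX}+\sum_{\mu,\nu}L(p_\mu,p_\nu)\,\omega\big(X_\nu X_\mu^\dagger-p_\nu X_\mu^\dagger X_\nu\big).
\]
Put $\theta=\nu-\mu$. Then $L(p_\mu,p_\nu)=e^{\beta(\mu+\nu)/2}\beta\theta/(2\sinh(\beta\theta/2))$. Since $Y$ is Hermitian and $w(-\nu)=e^{\beta\nu/2}w(\nu)$, we have $X_{-\nu}=e^{\beta\nu/2}X_\nu^\dagger$. Substitute $(\mu,\nu)\mapsto(-\nu,-\mu)$ in the first product. The coefficient of $\omega(X_\mu^\dagger X_\nu)$ becomes
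\[
\frac{\beta\theta\,(1-e^{-\beta\theta/2})}{2\sinh(\beta\theta/2)}=\beta\theta\,w(\theta).
\]
As $X_\mu^\dagger X_\nu$ has frequency $\theta$ under $K_x$, the double sum is $\beta\omega(K_x\Psi)$.

By Theorem \ref{thm:filter} and \eqref{eq:nested}, $\|K_x^lX\|\le C\beta$ and $\|K_x^lX_*\|\le C\beta e^{-T/\beta}$ for $0\le l\le3$. By the Leibniz rule and Theorem \ref{thm:filter} again, $\|K_x(\tilde\Psi-\Psi)\|\le C\beta^3e^{-T/\beta}$. We may thus replace $X,\Psi$ by $\tilde X,\tilde\Psi$. Since $\omega(K\tilde\Psi)=0$, the real part of \eqref{eq:gap} gives
\begin{equation}\label{eq:gap2}
\cE/\beta\le g\cdot(\lambda-x)+C\beta^3e^{-T/\beta}.
\end{equation}

For $\tau=e^{-\beta y}$, we have $\tau Z_\tau=\cR_yX+(\Phi_y(K)-\pi_y)X_*$. A change of variables gives $\int_{\mathbb R}\|\tau Z_\tau\|_{(y)}^2dy\le\cE/\beta$. Hence
\[
\int_{-\Omega}^\Omega\|\cR_yX\|_{(y)}^2\,dy\le2\cE/\beta+4\Omega\|X_*\|^2.
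\]
The integral has the same value for $X^\dagger$, because $\cR_y(X^\dagger)=-(\cR_{-y}X)^\dagger$. Finally, $w(\nu)+w(-\nu)=1$ implies $Y=X+X^\dagger$. The claim now follows from \eqref{eq:gap2}.
\end{proof}

As in \cite{Yang}, we follow this vector by projected gradient steps. Here the steps are taken separately in each ball.

\begin{theorem}\label{thm:coarse}
Let $0<\zeta\le e^{-\beta}$ and $1\le\Omega\le1/\zeta$. There is an integer $r=O(\beta\log(1/\zeta))$, $r\ge2$, such that the following can be done at cost $(\cV(r)/\zeta)^C\log(m/\delta)$. With probability $1-\delta$, we find for every $a$ a vector $x^a\in\cC$, supported in $B(a,r)$, with $\cD_a(x^a,\lambda)\le\zeta$.
\end{theorem}
\begin{proof}
Let $g(x)$ be $8$ times the sum over $Y\in\mathcal P_a$ of the vectors in Theorem \ref{thm:sep}, with $T=C\beta\log(1/\zeta)$. The operators $\tilde X$ and $\tilde\Psi$ are integrals of products of at most two operators $\alpha^x_tZ$, where $|t|\le2T$ and $Z$ lives on $B(a,6)$. Theorem \ref{thm:LR} gives $\sum_b2^{\dist(a,b)}|g_b(x)|\le C\beta^3e^{CT}$. For suitable $T$ and $r=O(T)$, all $x\in\cC$ therefore satisfy
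\[
\cD_a(x,\lambda)^2\le\sum_{b\in B(a,r)}g_b(x)(\lambda_b-x_b)+\zeta^2/400.
\]
Also, $|g_b(x)|\le C\beta^3$.

Run the iteration of Theorem \ref{thm:regret} on the coordinates in $B(a,r)$, for all $a$ in parallel, for $J=(\cV(r)/\zeta)^C$ rounds. In each round, use Theorem \ref{thm:measure} to estimate these coordinates of $g(x_j)$ within $\zeta^2/400$ in $\ell_1$ norm. Taking $z$ to be the restriction of $\lambda$, we find that the average of $\cD_a(x_j,\lambda)^2$ is at most $\zeta^2/100$. So at least three quarters of the iterates are within $\zeta/5$ of $\lambda$. Call these iterates good.

Each $\cD_a(x_j,x_{j'})^2$ is the expectation of a known filtered operator. We can thus estimate all pairwise distances within $\zeta/10$, at the stated cost. Output an iterate whose estimated distance to more than half of the iterates is at most $\zeta/2$. Every good iterate qualifies. Every qualifying iterate is within $3\zeta/5$ of a good one, and hence within $\zeta$ of $\lambda$.
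\end{proof}

\subsection{Correction Maps Using an Amplification Construction}

For a direction $u\in\cC$, put $W_u=i[H(\lambda),H(u)]$. We first construct a stationarity test that responds to $u$ whenever $W_u$ is not locally small.

The guiding fact is that an automorphism preserving a faithful state commutes with its modular flow \cite{Tak}. We prove a local, quantitative version for the flow $\alpha^u$. The stationarity equation is linear in the error. We may therefore rescale an arbitrarily small error to a direction $u$ of unit size, and run its flow for a fixed time $s$.

In this subsection, $0<s\le e^{-C\beta}$ for a large constant $C$. We choose $\Omega=O(\log(1/s))$ so that the last bound in \eqref{eq:clip} is at most $s^3\|Y\|$. For $x,u\in\cC$ and a single-qubit Pauli operator $A$, define
\begin{align*}
\bar A&=A+isK_uA-\tfrac12s^2K_u^2A,&
Z_y&=\Phi_y(K_x)A,\\
D_y&=\Phi_y(K_x)\bar A-\alpha^u_sZ_y,&
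\tilde D_y&=\alpha^u_{-s}D_y,\\
\Theta_y&=\pi_y\tilde D_y^\dagger(A-Z_y)-(1-\pi_y)Z_y\tilde D_y^\dagger,&
S(x,u,A)&=2s^{-11/2}\int_{-\Omega}^\Omega\int_0^s\alpha^u_t\Theta_y\,dt\,dy.
\end{align*}
None of these operators depends on $\lambda$.

\begin{theorem}\label{thm:rigid}
Suppose that $\cD_b(x,\lambda)\le s^7$. Then $|x_{b'}-\lambda_{b'}|\le s^2$ for all $b'\in B(b,2)$. Moreover, for all $u\in\cC$ and all single-qubit Pauli operators $A$ on $\supp E_b$,
\[
\|[W_u,A]\|\le s^{1/4}+\re\omega\big(iK_uS(x,u,A)\big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:clip}, $(K-K_x)A_{b'}$ is within $2s^3$ of $\int_{-\Omega}^\Omega\cR_yA_{b'}\,dy$. Corollary \ref{cor:faith} and \eqref{eq:coef} give $|x_{b'}-\lambda_{b'}|\le e^{C\beta}(2s^3+\Omega s^{7/2})\le s^2$.

Put $I=\int_{-\Omega}^\Omega\|D_y\|_{(y)}^2dy$. The operator $\bar A$ is local at $b$, with $\|\alpha^u_sA-\bar A\|\le Cs^3$, and $\|D_y\|\le C\beta$. Since $\alpha^u_s$ is an automorphism, \eqref{eq:normal} yields
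\begin{align*}
\omega(\Theta_y)&=\ip{\tilde D_y}{\cR_yA}_{(y)},\\
\omega(\alpha^u_s\Theta_y)&=\ip{D_y}{\Phi_y(K)\alpha^u_sA-\alpha^u_sZ_y}_{(y)}
=\|D_y\|_{(y)}^2+\ip{D_y}{\cR_y\bar A+\Phi_y(K)(\alpha^u_sA-\bar A)}_{(y)}.
\end{align*}
Consequently,
\[
\re\omega(\alpha^u_s\Theta_y-\Theta_y)\ge\tfrac12\|D_y\|_{(y)}^2-\|\cR_y\bar A\|_{(y)}^2-Cs^6-C\beta\|\cR_yA\|_{(y)}.
\]
We have $\alpha^u_s\Theta_y-\Theta_y=iK_u\int_0^s\alpha^u_t\Theta_y\,dt$. Integrate over $y$, expand $\bar A$ in $\mathcal P_b$, and use $\cD_b(x,\lambda)\le s^7$ and $\beta s\le1$. This gives
\begin{equation}\label{eq:I}
s^{-11/2}I\le\re\omega\big(iK_uS(x,u,A)\big)+C\Omega s^{1/2}.
\end{equation}

On the other hand, \eqref{eq:clip} and Taylor's formula give, in operator norm,
\[
\int_{-\Omega}^\Omega D_y\,dy=K_x\bar A-\alpha^u_sK_xA+O(\Omega s^3)=is(K_xK_u-K_uK_x)A+O(s^2).
\]
The last commutator involves only the coordinates of $x$ in $B(b,2)$. By the first part, the right side is $s[W_u,A]+O(s^2)$. The operator $[W_u,A]$ is local at $b$, so Corollary \ref{cor:faith} applies. Our choice of $s$ ensures $e^{C\beta}\Omega\le s^{-1/20}$. Using also $I^{1/4}\le s^{4/3}+s^{-4}I$, we obtain
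\[
\|[W_u,A]\|\le s^{-21/20}(s^2+I^{1/4})\le2s^{17/60}+s^{-11/2}I.
\]
Together with \eqref{eq:I}, this proves the claim, since $2s^{17/60}+C\Omega s^{1/2}\le s^{1/4}$ for small $s$.
\end{proof}

The directions with small $W_u$ are detected by the KMS condition. Let $f(\nu)=e^{-\beta\nu^2}$ and $\tilde f(\nu)=e^{\beta\nu}f(\nu)$. Then
\begin{equation}\label{eq:gauss}
f(K_x)=\int\frac{e^{-t^2/(4\beta)}}{\sqrt{4\pi\beta}}\,\alpha^x_t\,dt,\qquad
\tilde f(K_x)=e^{\beta/4}\int\frac{e^{-t^2/(4\beta)-it/2}}{\sqrt{4\pi\beta}}\,\alpha^x_t\,dt.
\end{equation}
The integral of $e^{C|t|}$ against the modulus of either kernel is $e^{O(\beta)}$. For an operator $O$ local at $a$, define
\[
Q_{a,O}(x)=\re\omega\big((\tilde f(K_x)A_a)\,O^\dagger-O^\dagger\,(f(K_x)A_a)\big).
\]
By \eqref{eq:kms}, $Q_{a,O}(\lambda)=0$.

\begin{theorem}\label{thm:kms}
There is a constant $C_0$ such that, for all $x,x',u\in\cC$ and all integers $r\ge1$,
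\begin{align}
\sum_{b\notin B(a,r)}|\partial_bQ_{a,O}(x)|&\le e^{C_0\beta}2^{-r}\|O\|,\label{eq:tail}\\
\sum_{b\in B(a,r)}|\partial_bQ_{a,O}(x)-\partial_bQ_{a,O}(x')|&\le e^{C_0\beta}(2d)^r\|O\|\max_{b}2^{-\dist(a,b)}|x_b-x'_b|.\label{eq:cont}
\end{align}
Moreover, for $O=K_uA_a$,
\begin{equation}\label{eq:resp}
u\cdot\nabla Q_{a,O}(\lambda)\ge e^{-C_0\beta}u_a^2-e^{C_0\beta}\Big(2^{-r}+\sum_A\|[W_u,A]\|\Big),
\end{equation}
where $A$ ranges over the single-qubit Pauli operators living on $B(a,r)$.
\end{theorem}
\begin{proof}
By \eqref{eq:duh},
\begin{equation}\label{eq:der}
\partial_b\,\alpha^x_tA_a=i\int_0^t[\alpha^x_{t-t'}E_b,\alpha^x_tA_a]\,dt'.
\end{equation}
The integrand has norm $\|[E_b,\alpha^x_{t'}A_a]\|$, so Theorem \ref{thm:LR} gives \eqref{eq:tail}. For $Y$ local at $b$, \eqref{eq:duh} and Theorem \ref{thm:LR} give
\[
\|\alpha^x_tY-\alpha^{x'}_tY\|\le Ce^{C|t|}\|Y\|\max_{b'}2^{-\dist(b,b')}|x_{b'}-x'_{b'}|.
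\]
Applying this to both entries of the commutator in \eqref{eq:der} gives \eqref{eq:cont}.

Let $\gamma$ be the expression in parentheses in \eqref{eq:resp}. Each Pauli operator $P$ in the expansion of $W_u$ is proportional to $E_bE_{b'}$ for some adjacent $b,b'$. Its coefficient is at most $\|[W_u,A]\|$ in modulus, for any single-qubit Pauli operator $A$ that anticommutes with $P$. So the coefficient is always at most $C$, and it is at most $\gamma$ if $b,b'\in B(a,r)$. Since $\|[P,Z]\|\le\|[E_b,Z]\|+\|[E_{b'},Z]\|$, Theorem \ref{thm:LR} gives $\|[W_u,\alpha^\lambda_tA_a]\|\le C\gamma e^{C|t|}$.

By \eqref{eq:der}, the derivative of $\alpha^x_tA_a$ at $x=\lambda$ in the direction $u$ is
$i\alpha^\lambda_t\int_0^t[\alpha^\lambda_{-t'}H(u),A_a]\,dt'$.
The integrand equals $O$ at $t'=0$, and its derivative in $t'$ has norm $\|[W_u,\alpha^\lambda_{t'}A_a]\|$. The directional derivative is therefore within $C\gamma e^{C|t|}$ of $it\,\alpha^\lambda_tO$. By \eqref{eq:gauss} and \eqref{eq:kms}, $u\cdot\nabla Q_{a,O}(\lambda)$ is within $e^{C\beta}\gamma$ of
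\[
\ip{O}{(\Delta\tilde f'(K)-f'(K))O}=\beta\ip{O}{f(K)O}.
\]
This is at least $e^{-C\beta}u_a^2$, by Theorem \ref{thm:faith} and \eqref{eq:coef}.
\end{proof}

Thus each direction $u$ is detected by a test that depends on $u$. A second use of gradient ascent averages these tests into one that works for all directions.

\begin{theorem}\label{thm:design}
There are $s=e^{-O(\beta)}$, an integer $R=O(\beta^2)$ and $\ell=(e^\beta\cV(R))^{O(1)}$ such that the following can be found with probability $1-\delta$, at cost $\ell^C\log(m/\delta)$:
\begin{itemize}
\item a vector $x^{(0)}\in\cC$ with $\|x^{(0)}-\lambda\|_\infty\le s$,
\item operators $O_a$ local at $a$ with $\|O_a\|\le e^{C\beta}$, and operators $S_a$ that are $\ell$-accessible on $B(a,R)$, such that
\begin{equation}\label{eq:F}
F_a(x)=Q_{a,O_a}(x)+\re\omega(iK_xS_a)
\end{equation}
defines an $s$-correction map.
\end{itemize}
\end{theorem}
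\begin{proof}
Call a quantity negligible if it is at most $10^{-3}$. For $u\in\cC$, put $O^u=10e^{C_0\beta}K_uA_a$. We choose the parameters in the following order.

First, choose $r_1=O(\beta)$ so that $10e^{2C_0\beta}2^{-r_1}$ is negligible, as is the right side of \eqref{eq:tail} for $r=r_1$ and $O=O^u$.
Next, choose $s=e^{-O(\beta)}$ small enough for Theorem \ref{thm:rigid}, and so that $30kd^{r_1}e^{2C_0\beta}s^{1/4}$ is negligible. We also require the right side of \eqref{eq:cont}, for $r=r_1$ and $O=O^u$, to be negligible whenever the maximum in it is at most $s$.
Finally, apply Theorem \ref{thm:coarse} with $\zeta=s^7$. It returns vectors $x^b$ supported in $B(b,r_2)$, where $r_2=O(\beta^2)$. By Theorem \ref{thm:rigid}, $x^{(0)}_b\coloneqq x^b_b$ has the required accuracy.

Fix $a$. All indices $a$ are processed in parallel. There are at most $3kd^{r_1}$ single-qubit Pauli operators $A$ living on $B(a,r_1)$. For each, choose $b(A)\in B(a,r_1)$ such that $A$ acts on $\supp E_{b(A)}$. For $u\in\cC$ supported in $B(a,R)$, put
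\[
S^u=10e^{2C_0\beta}\sum_AS(x^{b(A)},u,A),\qquad F^u(x)=Q_{a,O^u}(x)+\re\omega(iK_xS^u).
\]
The second term of $F^u$ is linear in $x$, with coefficients $\re\omega(i[E_b,S^u])$.

The operator $S^u$ is an integral, of total weight $s^{-C}$, of products of two operators $\alpha^u_tZ$, where $|t|\le1$, $\|Z\|\le1$ and $Z$ lives on $B(a,r_1+r_2)$. By Theorem \ref{thm:LR},
\[
\sum_{b\notin B(a,R)}\|[E_b,S^u]\|\le s^{-C}(2d)^{r_1+r_2+1}2^{-R}.
\]
Choose $R=O(\beta^2)$ so that this is negligible, $R\ge r_1+r_2$ and $2^{-R}\le s$. Then $S^u$ lives on $B(a,R)$. Replace it by an $\ell$-accessible operator on that ball, at distance at most $10^{-3}/(2\cV(R+1))$. This changes $\nabla F^u$ negligibly in $\ell_1$ norm.

Combining $u_a\le1/40+10u_a^2$ with \eqref{eq:resp} and Theorem \ref{thm:rigid}, we obtain
\begin{equation}\label{eq:oracle}
u\cdot\big(e_a-\nabla F^u(\lambda)\big)\le1/20.
\end{equation}
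We can also find a vector $\hat g(u)$, supported in $B(a,R)$, with $\|\hat g(u)-\nabla F^u(\lambda)\|_1\le1/40$. To do so, let $x$ be the restriction of $x^{(0)}$ to $B(a,R)$. Estimate $\partial_bF^u(x)$ for $b\in B(a,R)$, with negligible total error, using \eqref{eq:der} and Theorem \ref{thm:measure}. The coordinates outside the ball are negligible. By \eqref{eq:tail} and \eqref{eq:cont}, replacing $x$ by $\lambda$ adds at most three negligible errors.

Run the iteration of Theorem \ref{thm:regret} on $B(a,R)$, with iterates $u_j$ and vectors $g_j=e_a-\hat g(u_j)$. Their entries are at most $e^{O(\beta)}$, so $J=(e^\beta\cV(R))^C$ rounds make the bound of that theorem at most $1/40$. By \eqref{eq:oracle}, $g_j\cdot u_j\le3/40$. Therefore
\[
\Big\|\frac1J\sum_jg_j\Big\|_1=\max_{\|z\|_\infty\le1}\frac1J\sum_jg_j\cdot z\le\frac1{10}.
\]
Let $O_a$ and $S_a$ be the averages of the $O^{u_j}$ and of the $S^{u_j}$. Then $F_a$ is the average of the $F^{u_j}$, and $\|\nabla F_a(\lambda)-e_a\|_1\le1/8$. By \eqref{eq:tail} and \eqref{eq:cont}, the bound $1/4$ holds whenever $\|x-\lambda\|_\infty\le s$. Finally, \eqref{eq:kms} gives $F_a(\lambda)=0$ exactly, for any choice of $O_a$ and $S_a$.
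\end{proof}

\subsection{Formulation of the Learning Algorithm}

It remains to evaluate $F$ without a logarithmic loss. We split the KMS test into pieces whose weights decay much faster than their costs grow.

\begin{theorem}\label{thm:eval}
Let $F$ and $\ell$ be as in Theorem \ref{thm:design}, $x\in\cC$ and $\eta\le1$. With probability $1-\delta$, $F(x)$ can be estimated within $\eta$ in $\ell_\infty$ norm at cost $\ell^C\eta^{-2}\log(m/\delta)$.
\end{theorem}
\begin{proof}
The operator $iK_xS_a$ is $\ell^C$-accessible on $B(a,R+1)$. So Theorem \ref{thm:measure} estimates the second term of \eqref{eq:F} within $\eta/2$.

For the first term, let $\alpha^{[j]}$ be the evolution generated by the restriction of $x$ to $B(a,j)$. Then
\[
\alpha^x_tA_a=\alpha^{[0]}_tA_a+\sum_{j\ge1}i\sum_{\dist(a,b)=j}x_b\int_0^t\alpha^{[j-1]}_{t-t'}[E_b,\alpha^{[j]}_{t'}A_a]\,dt'.
\]
In the $j$-th term, apply \eqref{eq:rec} $j-1$ times. Its first summand vanishes each time, because the current index is at distance at least $2$ from $a$. We obtain at most $d^{2j}$ walks. Each contributes an integral, over a simplex of volume $|t|^j/j!$, of $2^j$ words of size $O(1+j+|t|)$ on $B(a,j)$. The total weight is at most
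\[
(2d^2|t|)^j/j!\le q^{-j}e^{2qd^2|t|}\qquad\text{for every }q\ge1.
\]
A word is sampled by choosing the walk, the times, and one side of each commutator.

Insert this expansion in \eqref{eq:gauss}, split the integral into the ranges $l\le|t|<l+1$, and expand $O_a$ in Pauli operators. Since the kernels are Gaussian, we obtain
\[
Q_{a,O_a}(x)=\sum_{j,l\ge0}v_{jl}\re\omega(Z_{a,j,l}),\qquad v_{jl}=e^{C_q\beta}q^{-j-l}.
\]
Here $C_q$ depends only on $k,d,q$, and $Z_{a,j,l}$ has norm at most $1$ and is $C(j+l+1)$-accessible on $B(a,j+2)$.

Allow the $(j,l)$ term an error $\eta2^{-j-l}/8$ and a failure probability $\delta2^{-j-l}/8$. Omit the term if $v_{jl}$ is below its allowed error. Otherwise, Theorem \ref{thm:measure} estimates it at cost
\[
\big(d^{j+2}(j+l+2)\big)^Ce^{2C_q\beta}(2/q)^{2(j+l)}\,\eta^{-2}\log(m/\delta),
\]
where $C$ does not depend on $q$. For a large constant $q$, these costs sum to $e^{O(\beta)}\eta^{-2}\log(m/\delta)$.
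\end{proof}

We can now prove our main result. As in \cite{CAN}, the algorithm halves the error in each round.

\begin{theorem}\label{thm:main}
Let $H(\lambda)$ be a $k$-local Hamiltonian whose dual interaction graph has degree less than $d$. Let $\beta>0$ be known, $0<\eps<1$ and $0<\delta\le1/2$. There is an algorithm that, with probability at least $1-\delta$, returns $\widehat\lambda$ with $\|\widehat\lambda-\lambda\|_\infty\le\eps$. It uses
\[
N=O\Big(\frac{\Lambda}{\beta^2\eps^2}\log\frac m\delta\Big),\qquad\Lambda=\big(e^{\beta}\,\cV(1+\beta^2)\big)^{C},
\]
copies of the Gibbs state and runs in time $O(mN)$. On every such graph, $\Lambda=e^{O(1+\beta^2)}$. If $\cV(r)\le e^{O(\sqrt r)}$, as on lattices of any fixed dimension, then $\Lambda=e^{O(1+\beta)}$.
\end{theorem}
\begin{proof}
If $\beta<1$, learn the vector $\beta\lambda$ at inverse temperature $1$ to accuracy $\beta\eps$. So assume $\beta\ge1$, in which case powers of $\beta$ are absorbed in $\Lambda$.

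Run Theorem \ref{thm:design} with failure probability $\delta/2$. By submultiplicativity, $\cV(R)\le\cV(1+\beta^2)^C$. Put $\eta_j=2^{-j}s$, and let $J\ge0$ be least with $\eta_J\le\eps$. For $j=0,\dots,J-1$, set
\[
x^{(j+1)}=\operatorname{clip}\big(x^{(j)}-\widehat F_j\big),
\]
where $\widehat F_j$ estimates $F(x^{(j)})$ within $\eta_j/4$, with failure probability $\delta2^{j-J-1}$. Output $x^{(J)}$. The total failure probability is at most $\delta$.

Suppose that $\|x^{(j)}-\lambda\|_\infty\le\eta_j$. Integrating the bound of Definition \ref{def:corr} along the segment from $\lambda$ to $x^{(j)}$ gives $\|x^{(j)}-F(x^{(j)})-\lambda\|_\infty\le\eta_j/4$. Hence $\|x^{(j+1)}-\lambda\|_\infty\le\eta_{j+1}$, which proves correctness by induction.

For $j<J$, we have $\eta_j>2^{J-1-j}\eps$. By Theorem \ref{thm:eval}, the rounds have total cost
\[
\ell^C\eps^{-2}\sum_{j<J}4^{j-J}\big(\log(m/\delta)+J-j\big)=O\big(\Lambda\eps^{-2}\log(m/\delta)\big).\qedhere
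\]
\end{proof}

\subsection{Optimal Temperature Dependence at Fixed Accuracy}

The radius $O(\beta^2)$ above arises because a decay $e^{-T/\beta}$ must overcome the loss $e^{C\beta}$ in Theorem \ref{thm:faith}. At fixed accuracy, this loss can be avoided. We use the energy--entropy balance inequality, which was applied to Hamiltonian learning in \cite{AFFS}, and give exponentially large weights to rare transitions.

\begin{theorem}\label{thm:fixed}
In the setting of Theorem \ref{thm:main}, let $\beta\ge1$. Then $N=e^{C_\eps\beta}\log(m/\delta)$ copies and time $O(mN)$ suffice, where $C_\eps$ depends only on $k,d,\eps$.
\end{theorem}
\begin{proof}
Let $\kappa\le1/12$ be a positive constant, to be chosen in terms of $\eps$. Put $\Omega=\kappa^{-3/2}$ and $M=\beta/(4\kappa)$. By Theorem \ref{thm:main}, we may assume that $\beta$ is large in terms of $\kappa$.

Fix $x\in\cC$ and $Y\in\mathcal P_a$, and write $Y=\sum_\nu Y^{(\nu)}$ with $K_xY^{(\nu)}=\nu Y^{(\nu)}$. Since $Y^\dagger Y=\mathbf 1$, every function $h$ satisfies
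\begin{equation}\label{eq:unit}
\sum_{\mu,\nu}h(\nu-\mu)\,Y^{(\mu)\dagger}Y^{(\nu)}=h(K_x)(Y^\dagger Y)=h(0)\mathbf 1.
\end{equation}

\emph{Rare transitions.}
Let $\phi(\nu)=\sqrt{M/\pi}\,e^{-M\nu^2}$, $X_y=\phi(K_x-y)Y$ and $p(y)=\|X_y\|_\omega^2$. Then $X_y^\dagger=X_{-y}$, so $\ip{X_y}{\Delta X_y}=p(-y)$. By \eqref{eq:unit}, $\int p=\int\phi^2\le\sqrt M$. Also, $(K_x-y)X_y=\partial_yX_y/(2M)$, which gives $\beta\re\ip{X_y}{(K_x-y)X_y}=\kappa p'(y)$.

Apply the inequality $\theta\ge1-e^{-\theta}$ to $\theta=\beta(K-y-\kappa)$, on the vector $X_y$. This yields
\[
p(y)\le e^{\beta(y+\kappa)}p(-y)+\kappa\big(p'(y)-\beta p(y)\big)+\beta\re\ip{X_y}{K_{\lambda-x}X_y}.
\]
Multiply by $e^{-\beta(y+\kappa)}$ and integrate over $y\ge-\Omega-1$. The middle term becomes a total derivative with a nonpositive integral. Hence
\begin{equation}\label{eq:rare}
\cM\coloneqq\int_{-\Omega-1}^\infty e^{-\beta(y+\kappa)}p(y)\,dy\le\sqrt M+\beta\int_{-\Omega-1}^\infty e^{-\beta(y+\kappa)}\re\ip{X_y}{K_{\lambda-x}X_y}\,dy.
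\end{equation}

\emph{Comparison of spectral cutoffs.}
Let $\chi$ be $0$ on $(-\infty,2\kappa]$, $1$ on $[3\kappa,\infty)$, and linear in between. Put
\[
\Pi_z=\mathbf 1_{(z,\infty)}(K),\qquad Y_z=\int\chi(y-z)X_y\,dy=(\chi*\phi)(K_x-z)Y.
\]
For some $\kappa'\in[2\kappa,3\kappa]$, we have
\begin{equation}\label{eq:layer}
\int_{\mathbb R}(\Pi_zY-Y_z)\,dz=(K_{\lambda-x}+\kappa')Y.
\end{equation}
For $|z|\ge1$, we have the tail bounds
\begin{equation}\label{eq:ztail}
\|\Pi_zY-\mathbf 1_{z<0}Y\|_\omega\le Cz^{-2},\qquad\|Y_z-\mathbf 1_{z<0}Y\|\le C\kappa^{-1/2}z^{-2}.
\end{equation}
The first follows from $\|K^2Y\|\le C$. For the second, the Fourier transform gives $\|h(K_x)Z\|\le(\|h\|_{L^2}+\|h'\|_{L^2})\|Z\|$. Apply this to $Z=(1+K_x^2)^2Y$ and $h(\nu)=(\chi(\nu-z-\xi)-\mathbf 1_{z<0})/(1+\nu^2)^2$. The bound is $C\kappa^{-1/2}z^{-2}$ if $|\xi|\le|z|/2$, and $C\kappa^{-1/2}$ for all $\xi$. Now average over $\xi$ with density $\phi$, using Chebyshev's inequality.

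Let $I=\int_{\mathbb R}\|\Pi_zY-Y_z\|_\omega^2\,dz$. Its integrand equals
\[
\re\ip{Y}{\Pi_zY-Y_z}-\re\ip{Y-Y_z}{Y_z}+2\re\ip{Y}{(1-\Pi_z)Y_z}.
\]
The integral of the first term is given by \eqref{eq:layer}. By \eqref{eq:unit}, $\int\ip{Y-Y_z}{Y_z}dz=\int(1-\chi*\phi)(\chi*\phi)\ge0$, so the second term can be dropped. By \eqref{eq:ztail}, the range $|z|>\Omega$ contributes $O(\kappa)$ to the third term.

For $|z|\le\Omega$, write $Y_z=Y_\Omega+(Y_z-Y_\Omega)$. The part $Y_\Omega$ again contributes $O(\kappa)$. The other part is an integral of $X_y$ over $z+2\kappa\le y\le\Omega+3\kappa$, with weights in $[0,1]$. For such $y$, we have $\|(1-\Pi_z)X_y\|_\omega^2\le e^{\beta z}p(-y)\le e^{\beta(y-2\kappa)}p(-y)$. By Cauchy--Schwarz,
$\|(1-\Pi_z)(Y_z-Y_\Omega)\|_\omega^2\le3\Omega e^{-\beta\kappa}\cM$.
This part thus contributes at most $4\Omega(3\Omega e^{-\beta\kappa}\cM)^{1/2}\le\kappa+\sigma\cM$, where $\sigma=12\Omega^3\kappa^{-1}e^{-\beta\kappa}$. Altogether,
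\begin{equation}\label{eq:I2}
I\le C\kappa+\re\ip{Y}{K_{\lambda-x}Y}+\sigma\cM.
\end{equation}

Split the integral in \eqref{eq:layer} at $|z|=\kappa^{-2/3}$. Cauchy--Schwarz and \eqref{eq:ztail} give $\|K_{\lambda-x}Y\|_\omega^2\le C\kappa^{1/3}+4\kappa^{-2/3}I$. For large $\beta$, we have $\sigma\sqrt M\le\kappa$. By \eqref{eq:rare} and \eqref{eq:I2},
\begin{equation}\label{eq:sep2}
\|K_{\lambda-x}Y\|_\omega^2\le C\kappa^{1/3}+g^Y(x)\cdot(\lambda-x),
\end{equation}
where
\[
g^Y_b(x)=4\kappa^{-2/3}\re\omega\Big(Y[E_b,Y]+\sigma\beta\int_{-\Omega-1}^\infty e^{-\beta(y+\kappa)}X_y^\dagger[E_b,X_y]\,dy\Big).
\]

\emph{Recovery of the coefficient.}
By the averaging argument in Theorem \ref{thm:faith} and by \eqref{eq:coef}, some $P\in\mathcal P_a$ satisfies $\|(K_{\lambda-x}A_a)P\|_\omega\ge c|\lambda_a-x_a|$. The Leibniz rule gives
\[
(K_{\lambda-x}A_a)P=K_{\lambda-x}(A_aP)-A_aK_{\lambda-x}P,
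\]
and left multiplication by $A_a$ preserves $\|\cdot\|_\omega$. Hence $(\lambda_a-x_a)^2\le C_1\sum_{Y\in\mathcal P_a}\|K_{\lambda-x}Y\|_\omega^2$, with a constant $C_1$ that does not depend on $\beta$. With $g=C_1\sum_Yg^Y$ and $\kappa$ small enough, \eqref{eq:sep2} gives
\[
(\lambda_a-x_a)^2\le\eps^2/4+g(x)\cdot(\lambda-x).
\]

In the rest of the proof, implied constants may depend on $\eps$. Since $X_y=\frac1{2\pi}\int e^{-t^2/(4M)-iyt}\alpha^x_tY\,dt$, Theorem \ref{thm:LR} gives $\sum_b2^{\dist(a,b)}|g_b(x)|\le e^{O(\beta)}$. For some $r=O(\beta)$, the coordinates outside $B(a,r)$ thus contribute at most $\eps^2/4$ to the last inequality. Run the iteration of Theorem \ref{thm:regret} on $B(a,r)$, estimating $g$ there within $\eps^2/8$ in $\ell_1$ norm by Theorem \ref{thm:measure}. After $e^{O(\beta)}$ rounds, the average of $(\lambda_a-x_a)^2$ over the iterates is at most $\eps^2$. Output the average of their $a$-th coordinates. As $\cV(r)=e^{O(\beta)}$, the cost is $e^{O(\beta)}\log(m/\delta)$.
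\end{proof}

\subsection{The Bit Complexity and Optimality of the Algorithm}\label{sec:bits}

The run time in \cite{WM} is conditional, because solutions of moment/SOS relaxations may need very many bits. Our algorithms solve no semidefinite program, and their precision can be bounded directly.

Consider Theorem \ref{thm:main} with $\beta\ge1$, and put $\Xi=\Lambda/\eps$. The terms retained in Theorem \ref{thm:eval} have $j+l=O(\log\Xi)$. So all weights, evolution times, expected circuit sizes and inverse tolerances are at most $\Xi^C$. Rounding times, angles, weights and probabilities to $C'\log\Xi$ bits changes the mean of each estimator by at most $\Xi^{C-C'}$. For large $C'$, this is absorbed by halving the statistical tolerances. We take all estimates to be dyadic, and $G$ and $\sqrt J$ in Theorem \ref{thm:regret} to be powers of two, so the updates are exact.

The samplers need values of the exponential and of trigonometric functions. These take $O(1)$ word operations each, by a Taylor expansion of constant order around a table of spacing $\Xi^{-1/2}$. The table is computed once, in time $O(\Xi)$. A Poisson variable is sampled as a sum of Poisson variables of mean at most one, each by inversion.

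The stated run time therefore holds with finite precision, and the estimates have $O(\log\Xi)$ bits. Counting single bit operations, or compiling into a fixed finite gate set, adds a factor polylogarithmic in the run time. The same discussion applies to Theorem \ref{thm:fixed}, with $\Xi=e^{C_\eps\beta}$.

The number of copies is bounded from below in \cite{HKT}. For completeness, we check by a standard argument that an algorithm cannot save time by reading only some qubits of each copy.

\begin{theorem}\label{thm:lower}
Let $\beta>0$, $\eps\le1/6$ and $\delta\le1/8$. Learning $H(\lambda)$ takes time $\Omega(me^\beta\beta^{-2}\eps^{-2}\log(m/\delta))$, even when $E_a$ is the Pauli $Z$ operator on qubit $a$.
\end{theorem}
\begin{proof}
The input consists of independent classical bits. Reveal each bit when it is first touched, so that each step reveals at most two. Draw the $\lambda_a$ independently and uniformly from $\{1,1-3\eps\}$. A successful algorithm identifies all of them.

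The posterior distribution is a product, with log-odds $L_a$. The conditional probability of success is at most $\prod_a(1+e^{-|L_a|})^{-1}$. By Markov's inequality, $\sum_ae^{-|L_a|}\le4\delta$ with probability at least $1/2$. On this event, $\tanh(|L_a|/2)\ge1/3$ for all $a$, and $\sum_a|L_a|\ge m\log(m/(4\delta))$ by convexity. The expected sum of the log-odds in favor of the true values is therefore
\[
\mathbb E\sum_a|L_a|\tanh(|L_a|/2)\ge\frac m6\log\frac m{4\delta}.
\]
Each revealed bit increases this sum, in conditional expectation, by a relative entropy between the two laws of that bit. Since $(\log\cosh)''\le4e^{-\beta}$ on $[\beta/2,\beta]$, this relative entropy is at most $18\beta^2\eps^2e^{-\beta}$. The bound follows.
\end{proof}

\section{Conclusions}

We have shown that the run time $O(m\eps^{-2}\log(m/\delta))$, previously known at high temperature \cite{HKT} and for spin chains \cite{KG}, is attained at every fixed temperature on every bounded-degree graph. This improves the main theorem of \cite{WM} to the optimal dependence on $m$, $\eps$ and $\delta$, and removes its assumption on bit complexity.

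The dependence on $\beta$ has the optimal form $e^{\Theta(\beta)}$ on lattices at all accuracies, and on general bounded-degree graphs at fixed accuracy. We have not proved a bound that is optimal in $\beta$ and $\eps$ simultaneously on general graphs. Nor do we know whether our run times can be attained with single-qubit measurements alone.

\end{document}
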